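# A UNIFORM PROOF OF DOMINANCE FOR THE FACILITY LOCATION PROBLEM WITH USER PREFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the uncapacitated facility location problem with strict user preferences, Hansen, Kochetov and Mladenović proved that one reformulation has a linear programming bound at least as good as those of three others. They also showed that a bound obtained from pairs of matrices can be larger by any factor. This note proves both results in full. The three comparisons are replaced by one argument, which uses only that a linear function on a simplex is maximal at a vertex. It applies to every valid linear inequality involving a single user. The second result is proved on the original example without constructing dual solutions. The original dominance proof is already short, so the gain there is in uniformity and not in length.

**Key words.** Facility location, user preferences, linear programming relaxation, duality gap.

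## 1 Introduction

In many location models the decisions are divided between two levels. A company opens facilities, and then each user goes to the open facility that he likes best. The company bears the cost of these choices and must anticipate them. The behavior of the users can be expressed by linear constraints in several ways, and the resulting integer programs give different lower bounds.

The main theorem of Hansen, Kochetov and Mladenović [9, Theorem 3.1] says that one such program dominates three programs of Gorbachevskaya [6]. As noted in [4], the dominating formulation had been given by Hanjoul and Peeters [8]. For preferences defined by distance, its constraints go back to Wagner and Falkson [12]. Such closest assignment constraints are compared in [5], and further valid inequalities are developed in [3, 11]. Bertsimas and Mišić [2] study the same constraints in product line design and prove dominance over earlier models in that field; see also [10].

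The proof in [9] needs one derivation for each competing program. One is written out and two are left to the reader. The proof below makes none of these derivations. It shows that a linear inequality for one user cannot cut off a fractional solution without also cutting off a true solution. This amounts to the integrality of the one-user polytope, a fact that I do not claim as new. I recall it from [2], with a proof by total unimodularity, although I have not rechecked that passage. Here it is proved directly, by the standard device of moving variables to their bounds. The argument is simpler than that of [9] in having one case instead of three and in not depending on the form of the competing constraints. It is not shorter.

Sections 2 and 3 give the model, its reformulations and the dominance proof. Section 4 treats the duality gap. Sections 5 and 6 define the bound from pairs of matrices and prove the second result. There the work is actually reduced, since neither of the two dual programs in [9] has to be written down or solved.

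## 2 Problem formulation

Let $I=\{1,\dots,m\}$ index the facilities and $J=\{1,\dots,n\}$ the users. Opening facility $i$ costs $f_i\ge 0$, and serving user $j$ from it costs $c_{ij}$. User $j$ prefers $l$ to $i$ when $d_{lj}<d_{ij}$. As in [9], preferences are strict: the numbers $d_{1j},\dots,d_{mj}$ are distinct for each $j$.

A nonzero vector $y\in\{0,1\}^m$ marks the open facilities. Put $x_{ij}(y)=1$ if $i$ is the best open facility for user $j$, and $x_{ij}(y)=0$ otherwise. The problem is to find

$$F^*_{IP}=\min_{y\in\{0,1\}^m,\ y\ne0}\ \sum_{i\in I}f_iy_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}(y).$$

## 3 Reformulations

The four one-level programs have a common part:

$$\min\ \sum_{i\in I}f_iy_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}\tag{1}$$

$$\text{s.t.}\qquad\sum_{i\in I}x_{ij}=1,\qquad j\in J,\tag{2}$$

$$0\le x_{ij}\le y_i,\qquad i\in I,\ j\in J,\tag{3}$$

$$y_i\in\{0,1\},\qquad i\in I.\tag{4}$$

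Let $S_{ij}=\{l\in I\mid d_{lj}<d_{ij}\}$. Each program of [6] adds one of the following families, for all $i\in I$ and $j\in J$:

$$x_{ij}+y_l\le1,\qquad l\in S_{ij},\tag{5}$$

$$\sum_{l\in S_{ij}}y_l\le|S_{ij}|(1-x_{ij}),\tag{6}$$

$$y_i\le x_{ij}+\sum_{l\in S_{ij}}y_l.\tag{7}$$

The program of [9] adds instead

$$y_i\le x_{ij}+\sum_{l\in S_{ij}}x_{lj}.\tag{8}$$

The *relaxation* of a program replaces (4) by $0\le y_i\le1$. Let $F^*_{LP}$ be the optimal value of the relaxation of (1)–(4), (8).

A *one-user inequality* is a linear inequality in $y$ and $x_{1j},\dots,x_{mj}$ for a single $j$. It is *valid* if it holds at $(x(y),y)$ for every nonzero 0-1 vector $y$. Inequalities (5)–(7) are of this kind. At 0-1 points, (5) and (6) say that nothing better than the chosen facility is open, and (7) says that an open facility is chosen unless a better one is open.

**Theorem 3.1** Every feasible solution of the relaxation of (1)–(4), (8) satisfies every valid one-user inequality. Consequently, $F^*_{LP}$ is at least the optimal value of the relaxation of (1)–(4) with any of (5), (6), (7).

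**Proof.** Fix a user $j$, number the facilities from his best to his worst, and write $x_i$ for $x_{ij}$. By (2), (3) and (8), the vector $x$ lies in the unit simplex and

$$x_i\le y_i\le x_1+\dots+x_i,\qquad i\in I.\tag{9}$$

Suppose that $(x,y)$ violates an inequality $\lambda\cdot x+\mu\cdot y\le\gamma$. Substitute for $y_i$ its upper bound in (9) if $\mu_i>0$, and its lower bound otherwise. The left-hand side does not decrease, and it becomes a linear function of $x$ alone. Hence it exceeds $\gamma$ at some vertex $x=e_r$ of the simplex. There the substitution gives a 0-1 vector $y$ whose first 1 is in position $r$. So the user is served by his best open facility, and the inequality is not valid.

The second statement follows because all the relaxations minimize the same function, and the feasible region for (8) is contained in each of the others. □

## 4 Duality gap

The following instance and fractional solution are those of [9], with the facilities numbered in reverse. For an integer $k\ge1$, let $E_k$ have facilities $1,\dots,k+1$ and two users, with $f_i=0$, $d_{ij}=i$ and

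$$(c_{i1},c_{i2})=\begin{cases}(1,0)&\text{if }i\le k,\\(0,1)&\text{if }i=k+1.\end{cases}$$

In [9] a dual solution certifies that the fractional solution is optimal. Only its feasibility is needed.

**Theorem 4.1** [9] For $E_k$ we have $F^*_{IP}=1$ and $0\le F^*_{LP}\le1/k$. Thus the gap $(F^*_{IP}-F^*_{LP})/F^*_{IP}$ tends to 1 as $k\to\infty$, although all fixed costs vanish.

**Proof.** Both users choose the same facility, and $c_{i1}+c_{i2}=1$ for every $i$. So $F^*_{IP}=1$. The costs are nonnegative, so $F^*_{LP}\ge0$. Now take

$$y=\left(\tfrac1k,\dots,\tfrac1k,1\right),\quad (x_{i1})=\left(\tfrac1k,0,\dots,0,1-\tfrac1k\right),\quad (x_{i2})=\left(\tfrac1k,\dots,\tfrac1k,0\right).$$

Both assignment vectors lie in the simplex. For $i\le k$ we have $x_{ij}\le y_i=x_{1j}$, which gives (9). For $i=k+1$, (9) reads $x_{k+1,j}\le1\le1$. The solution is therefore feasible, and its cost is $1/k$. □

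The exact value needs no duality either. In any feasible solution put $s=x_{11}+\dots+x_{k1}$. By (9), $x_{i2}\le y_i\le s$ for $i\le k$, so $1\le ks+x_{k+1,2}$. The cost $s+x_{k+1,2}$ is then at least $1/k$. Hence $F^*_{LP}=1/k$.

## 5 Pseudo-Boolean polynomials

The use of polynomials in plant location goes back to Hammer [7]. The version with preferences is due to Gorbachevskaya [6]. If user $j$ ranks the facilities as $i_1,\dots,i_m$ from best to worst, put $\nabla c_{i_1j}=c_{i_1j}$ and $\nabla c_{i_hj}=c_{i_hj}-c_{i_{h-1}j}$ for $h>1$. Define

$$P(z)=\sum_{i\in I}f_i(1-z_i)+\sum_{j\in J}\sum_{i\in I}\nabla c_{ij}\prod_{l\in S_{ij}}z_l.$$

Let $y$ be a nonzero 0-1 vector and $z_i=1-y_i$. The product equals 1 exactly when $i$ is the choice of user $j$ or precedes it in his ranking. The inner sum telescopes, so $P(z)$ is the total cost of $y$.

Separating the terms by sign gives

$$P(z)=c_0-\sum_{q\in J^-}a_q\prod_{i\in\alpha_q}z_i+\sum_{r\in J^+}b_r\prod_{i\in\beta_r}z_i,\tag{10}$$

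where $a_q,b_r>0$ and $\alpha_q,\beta_r$ are nonempty subsets of $I$.

**Example 1.** In $E_k$ the two users contribute $1-z_1\cdots z_k$ and $z_1\cdots z_k$. So $c_0=1$, and there is one term of each sign, with $a=b=1$ and $\alpha=\beta=\{1,\dots,k\}$.

## 6 The bound from pairs of matrices

Beresnev's reduction [1] turns (10) into a row selection problem for a pair of matrices. Its relaxation gives

$$LB=\min\ c_0+\sum_{q\in J^-}a_q(t_q-1)+\sum_{r\in J^+}b_r\sum_{i\notin\beta_r}u_{ir}\tag{11}$$

$$\text{s.t.}\qquad\sum_{i\in I}u_{ir}=1,\qquad r\in J^+,\tag{12}$$

$$t_q\ge\sum_{i\in\alpha_q}u_{ir},\qquad q\in J^-,\ r\in J^+,\tag{13}$$

with $t,u\ge0$. In [9] the same number is expressed through the dual of this linear program.

To see that $LB\le F^*_{IP}$, take any nonempty set of open facilities. Put $t_q=1$ if this set meets $\alpha_q$, and $t_q=0$ otherwise. For each $r$, let $(u_{ir})$ be the unit vector of an open facility, chosen in $\beta_r$ when possible. This solution is feasible and has value $P(z)$.

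**Theorem 6.1** [9, Theorem 6.2] For every $N>0$, all instances $E_k$ with $k\ge N$ satisfy $LB\ge NF^*_{LP}$.

**Proof.** By Example 1, the objective (11) is $t+u_{k+1}$. By (13) and (12), it is at least $u_1+\dots+u_{k+1}=1$. Theorem 4.1 now gives $LB\ge1\ge N/k\ge NF^*_{LP}$. □

As in [9], the two opposite terms of Example 1 were kept apart. If they are cancelled first, then $LB=c_0=1$ and the conclusion is the same.
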